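# Nuclear Norm Regression at Fixed Rank in Nearly Matrix Multiplication Time, for Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an active subspace method for minimizing $\frac12\|AX-B\|_F^2+\lambda\|X\|_*$ over $m\times n$ matrices. Once $A^\top A$ and $A^\top B$ are formed, it matches the best objective value at rank $r$, up to an additive $\epsilon$, in $\tilde O(r^{\omega+3/2}(m+n)^\omega)$ exact arithmetic operations. Here $\omega$ is the matrix multiplication exponent, and the hidden factors are polylogarithmic in the dimensions, the scale of the data and $1/\epsilon$. The design $A$ is arbitrary, and no spectral gap or strict complementarity is assumed. When the solution has fixed or polylogarithmic rank, the convex problem thus has the same cost bound as one dense SVD, up to logarithms. The earlier bounds known to us are polynomial in a condition number or in $1/\epsilon$, or have a larger exponent in the dimension. The result extends to convex losses whose curvature is within a factor $\rho$ of a known Kronecker product, at an extra factor $\tilde O(\rho)$.

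## 1. Introduction

We study the problem

$$\min_{X\in\mathbb R^{m\times n}}F(X)=f(X)+\lambda\|X\|_*,\tag{1}$$

where $f$ is convex, $\lambda>0$, and $\|X\|_*$ is the sum of the singular values of $X$. We write $N=m+n$. Our main case is multivariate regression (Yuan et al., 2007),

$$f(X)=\tfrac12\|AX-B\|_F^2.\tag{2}$$

With a rank penalty in place of the nuclear norm, (2) is solved by least squares and one SVD (Izenman, 1975; Bunea et al., 2011). The convex problem is solved iteratively, and its cost is a standard objection to it (Chen et al., 2013).

Existing solvers fall into two groups. First order methods (Ji & Ye, 2009; Lu et al., 2012) have iteration bounds polynomial in $1/\epsilon$ or in the condition number of $A$. Their low rank variants make each iteration cheaper, but still depend polynomially on a strong convexity or quadratic growth constant (Allen-Zhu et al., 2017; Ding et al., 2020; Garber, 2026; Qi et al., 2026). Several also require strict complementarity.

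Interior point methods depend only logarithmically on accuracy and conditioning. However, for $m\asymp n$ they treat (1) as a semidefinite program in $\Theta(N^2)$ variables, and the best general bound we know contains the term $N^{2\omega}$ (Huang et al., 2022). Under regularity assumptions, low rank can make their iterations cheaper (Chiu & Zhang, 2024), but the standard iteration bound remains $\tilde O(\sqrt N)$.

Hsieh & Olsen (2014) asked whether a small *active subspace* can be found and exploited, as active sets are in $\ell_1$ problems. Their solver competes with non-convex methods in experiments. Its stated rate is asymptotic and depends on a spectral gap at the solution. This leaves a complexity question: does a low rank solution, with no further assumption, make the convex problem about as cheap as an SVD?

In this paper we show that for regression it does. For any $r$, we compute $X$ with

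$$F(X)\le\min_{\operatorname{rank}X'\le r}F(X')+\epsilon\tag{3}$$

in $\tilde O(r^{\omega+3/2}N^\omega)$ operations. The output has rank $\tilde O(r^2)$. If (1) has a minimizer of rank at most $r$, then $X$ is $\epsilon$-optimal. With $\omega\approx2.37$, the bound is below $N^{2\omega}$ for all $r\le N^{0.6}$, up to logarithms.

The method keeps the quadratic loss on an $r$-dimensional active subspace. Outside this subspace it replaces the curvature by logarithmically many linear penalties. The resulting sub-problem can still move in every direction, yet its dual has only $mr+1$ variables and a barrier with parameter $\tilde O(r)$.

**Applications.** The result covers the following problems.

- **Multivariate regression**, with any design. If $A^\top B$ has at most $k$ singular values above $\lambda$, we come within $\epsilon$ of the unrestricted optimum in $\tilde O(k^{\omega+3/2}N^\omega)$ operations (Theorem 5). This condition holds for a rank $k$ model under the usual statistical choice of $\lambda$.
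- **Losses with approximately Kronecker curvature** (Theorem 4). Examples are bilinear regression with injective designs, and multi-task learning with comparable positive definite task covariances.
- **The semidefinite Procrustes problem** with an injective design, measured against rank $r$ solutions (Corollary 6).

Our bounds count exact arithmetic operations. We do not analyze rounding errors and we report no experiments. Matrix completion with a general observation pattern is not covered.

## 2. Background Material

**Cost model.** We count real arithmetic operations, square roots and comparisons. Fix $\omega>2$ such that $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations. Inversion and Cholesky factorization have the same cost.

Throughout, $0<\epsilon\le1$ and $1\le r\le\min(m,n)$. Each result lists some *scale parameters*. We let $\Lambda$ be the largest of these, $N$ and $1/\epsilon$, and put $\ell=\log_2\Lambda$. The notation $\tilde O$ hides a fixed power of $\ell$.

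**Change of variables.** For invertible $P\in\mathbb R^{m\times m}$ and $Q\in\mathbb R^{n\times n}$, the substitution $Y=PXQ^\top$ turns the regularizer into $R(Y)=\lambda\|P^{-1}YQ^{-\top}\|_*$. All our results reduce to

$$\min_Y\ \Phi(Y)=\tfrac12\|Y-T\|_F^2+R(Y).\tag{4}$$

The loss in (4) is perfectly conditioned, but $R$ is not orthogonally invariant, so singular value shrinkage does not solve the problem.

Partition symmetric $N\times N$ matrices $W$ into blocks of sizes $m$ and $n$, and define

$$C=\frac\lambda2\begin{pmatrix}(PP^\top)^{-1}&0\\0&(QQ^\top)^{-1}\end{pmatrix},\qquad \widehat Y=\frac12\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.$$

Then $\langle\widehat Y,W\rangle=\langle Y,W_{12}\rangle$. The scale parameters of (4) are $\|T\|_F$, $\|C\|_2$ and $\|C^{-1}\|_2$.

**Lemma 1 (Lifting).** *$R(Y)=\min\{\langle C,W\rangle: W\succeq0,\ W_{12}=Y\}$, and some minimizer has the same rank as $Y$.*

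This is the usual semidefinite description of the nuclear norm (Fazel et al., 2001), after a congruence by $\operatorname{diag}(P,Q)$.

We use two further published results.

**Eigendecomposition** (Sobczyk, 2025; see Banks et al., 2020, for a randomized method). Given a symmetric $M$ of order $N$ and $e>0$, one can find an orthogonal $O$ and a diagonal $\Sigma$ with $\|M-O\Sigma O^\top\|_2\le e$. The cost is $N^\omega$ times a polylogarithm of $N$ and $\|M\|_2/e$. (A nearly orthogonal factor can be made orthogonal by one Cholesky factorization.)

**Newton's method** (Nesterov, 2004, Section 4.1). Let $u(y)$ be a strictly convex quadratic plus a sum of terms $-\log\det S_j(y)$, with each $S_j$ affine. Then $u$ is self-concordant. Its *decrement* at $y$ is $(\nabla u^\top(\nabla^2u)^{-1}\nabla u)^{1/2}$. If the decrement is $x<1$, a full Newton step stays in the domain and leaves a decrement of at most $(x/(1-x))^2$.

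## 3. The Proposed Method

Algorithm 1 maintains a matrix $Y$ and an upper bound $\gamma$ on its excess over the best rank $r$ value of $\Phi$. Each iteration selects an active subspace. It then either takes a rank one step outside that subspace or solves a convex sub-problem.

**Algorithm 1: Active subspace method for (4)**

**Input:** $T$, $C$, $r$, $\epsilon$. **Output:** $Y$.

Set $Y\leftarrow0$, $\ \gamma\leftarrow\gamma_0:=\epsilon+\frac12\|T\|_F^2$, and $\beta\leftarrow\gamma_0\operatorname{tr}C^{-1}$. While $\gamma>\epsilon$:

1. Set $\eta\leftarrow\sqrt{\gamma/(48r)}$, $\ \delta\leftarrow\eta/\beta$, and $J\leftarrow\max\{0,\lceil\log_2(\beta/\eta)\rceil\}$.
2. Select $V$ as in (5), and set $G\leftarrow C+\widehat{Y-T}$.
3. If test (7) fails, take the rank one step of Lemma 2.
4. Otherwise solve (8) as in Theorem 2, obtaining $Y'$ and $\pi$. Set $Y\leftarrow Y+s(Y'-Y)$, where $s=\min\{1/16,\ \eta/(2\pi)\}$ and $\eta/0=\infty$.
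5. Set $\gamma\leftarrow\gamma-\eta^2/8$.

### 3.1. Selecting the active subspace

The active subspace is spanned by approximate leading right singular vectors of $Y$. We choose $V\in\mathbb R^{n\times r}$ with orthonormal columns such that $\Pi=I-VV^\top$ satisfies

$$\|Y\Pi\|_F\le\min_{\operatorname{rank}Z\le r}\|Y-Z\|_F+\eta.\tag{5}$$

The leading $r$ vectors of an eigendecomposition of $Y^\top Y$ with error $\eta^2/(2n)$ suffice, since they minimize $\operatorname{tr}(\Pi Y^\top Y)$ to within $\eta^2$.

The subspace need not be close to the optimal one, so we must also allow an inactive part $Y'\Pi$ in the next step. We measure it with the matrices

$$D_j=\frac12\begin{pmatrix}2^jI&0\\0&2^{-j}\Pi\end{pmatrix},\qquad j=-J,\dots,J.$$

For a tuple $\mathbf W=(W_{-J},\dots,W_J)$ of positive semidefinite matrices, write

$$W=\sum_jW_j,\qquad Y'=W_{12},\qquad\pi=\sum_j\langle D_j,W_j\rangle.\tag{6}$$

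The next theorem is the main idea of the paper. The linear function $\pi$ always dominates the norm of the inactive part. At rank $r$ it can be made comparable to that norm *without changing $W$*, and therefore without changing the ill-conditioned cost $\langle C,W\rangle$.

**Theorem 1 (Linear bounds for the inactive part).**

*(a) Every positive semidefinite tuple satisfies $\|Y'\Pi\|_F\le\pi$.*

*(b) Every $W\succeq0$ of rank at most $r$ is the sum of a positive semidefinite tuple with*

$$\pi\le\tfrac54\sqrt r\,\|W_{12}\Pi\|_F+2^{-J}\operatorname{tr}W.$$

The proof is in Appendix 6.1.

**Relationship to other methods.** Alternating between subspace selection and a second order sub-problem follows Hsieh & Olsen (2014). Their sub-problem fixes the inactive part at zero, whereas ours charges $\eta\pi$ for it. Rank one steps are standard in greedy solvers (Shalev-Shwartz et al., 2011).

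Comparing a step with a rank $r$ matrix and then damping it is due to Allen-Zhu et al. (2017); see also the weak proximal oracles of Garber & Kaplan (2019). Those methods compute the step by a truncated SVD, which requires an orthogonally invariant regularizer. Theorem 1 lets us drop that requirement.

### 3.2. Step 1: Testing the inactive directions

Let $\bar V=\binom0V\in\mathbb R^{N\times r}$, and let $\mathcal N=\ker\bar V^\top$. Thus $\mathcal N$ consists of the pairs $(p,q)$ with $V^\top q=0$. We test whether

$$G+\tfrac\eta2D_j\ \text{ is positive definite on }\mathcal N\text{ for every }|j|\le J.\tag{7}$$

Recursive block Cholesky factorization does this in $O(N^\omega)$ operations for each $j$. If it meets a nonpositive pivot, back substitution gives a nonzero $w=(p,q)\in\mathcal N$ with $w^\top(G+\frac\eta2D_j)w\le0$.

**Lemma 2.** *Such a vector can be scaled so that $\|p\|\|q\|=1$, and then*

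$$\Phi\big(Y+\tfrac\eta2pq^\top\big)\le\Phi(Y)-\eta^2/8.$$

The proof is in Appendix 6.2.

### 3.3. Step 2: Solving the sub-problem

Suppose (7) holds. Put

$$G_j=G+\eta D_j,\qquad \mathcal A(W)=\big(W_{12}V,\ \delta\operatorname{tr}(\bar V^\top W\bar V)\big),\qquad b=(YV,0).$$

The map $\mathcal A$ takes values in the Euclidean space $\mathbb R^{m\times r}\times\mathbb R$. The sub-problem is

$$\inf_{W_j\succeq0}\ \mathcal M(\mathbf W)=\sum_j\langle G_j,W_j\rangle+\tfrac14\|\mathcal A(W)-b\|^2.\tag{8}$$

In the notation of (6),

$$\mathcal M(\mathbf W)=\langle Y-T,Y'\rangle+\langle C,W\rangle+\eta\pi+\tfrac14\|(Y'-Y)V\|_F^2+\tfrac14\delta^2\big(\operatorname{tr}\bar V^\top W\bar V\big)^2.\tag{9}$$

The last term serves only to provide a strictly feasible dual point.

Up to sign, the dual of (8) is

$$\min_y\ h(y)=\langle b,y\rangle+\|y\|^2\quad\text{subject to}\quad S_j(y):=G_j+\mathcal A^*y\succeq0\ \text{ for all }j.\tag{10}$$

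For $y=(E,\tau)$ we have $\mathcal A^*y=\widehat{EV^\top}+\delta\tau\bar V\bar V^\top$. This matrix has the form $K\bar V^\top+\bar VK^\top$, so its rank is at most $2r$. As a result, the logarithmic barrier of (10) has parameter $2r(2J+1)$, although each constraint has order $N$. The same effect underlies the barrier of Nesterov & Nemirovskii (1994) for the spectral norm of thin matrices.

**Theorem 2.** *Consider an iteration in which (7) holds and $\|Y-T\|_F^2\le4\gamma_0$. In $O(r^{1/2}\ell^{3/2})$ Newton steps one can find a positive semidefinite tuple with*

$$\mathcal M(\mathbf W)\le\inf\mathcal M+\eta^2\qquad\text{and}\qquad\operatorname{rank}W_j\le r\ \text{ for all }j.$$

*Each step solves a linear system of order $mr+1$ and costs $\tilde O((rN)^\omega)$ operations.*

The proof, including the initialization, is in Appendix 6.3.

## 4. Convergence Analysis

Both kinds of step preserve the bound $\gamma$, which shrinks by the factor $1-1/(384r)$ in every iteration. The rate holds from the first iteration and depends on $r$ alone.

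**Theorem 3 (Main theorem).** *For every $T$, every $\lambda>0$ and all invertible $P,Q$, Algorithm 1 stops after at most $\lceil384\,r\ln(\gamma_0/\epsilon)\rceil$ iterations. Its output has rank $O(r^2\ell^2)$ and satisfies*

$$\Phi(Y)\le\min_{\operatorname{rank}Z\le r}\Phi(Z)+\epsilon.$$

*In total it takes $O(r^{3/2}\ell^{5/2})$ Newton steps and $\tilde O(r^{\omega+3/2}N^\omega)$ operations.*

The proof is in Appendix 6.4.

Theorem 3 does not assume that the minimizer of (4) has low rank. It can therefore serve as the proximal step for other losses, even when the exact proximal point has full rank.

**Theorem 4.** *Let $f$ be differentiable. Suppose we are given invertible $P,Q$ and $\rho\ge1$ such that, for all $X$ and $\Delta$,*

$$\frac1{2\rho}\|P\Delta Q^\top\|_F^2\le f(X+\Delta)-f(X)-\langle\nabla f(X),\Delta\rangle\le\frac12\|P\Delta Q^\top\|_F^2.\tag{11}$$

*Then a matrix satisfying (3) can be computed with $O(\rho\ell)$ gradient evaluations and $\tilde O(\rho\,r^{\omega+3/2}N^\omega)$ further operations. The scale parameters are $\rho$, $\lambda^{\pm1}$, $\|P^{\pm1}\|_2$, $\|Q^{\pm1}\|_2$ and $\|\nabla f(0)\|_F$.*

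The proof is in Appendix 6.5. The ordinary condition number of such a loss can be as large as $\rho\,\kappa(P)^2\kappa(Q)^2$. Of these three factors, only $\rho$ enters our bound polynomially.

## 5. Results for Specific Problems

### 5.1. Multivariate regression

For regression, even the smallest singular value of $A$ disappears from the bound.

**Theorem 5.** *Let $f$ be the loss (2), with arbitrary $A$ and $B$, and suppose $A^\top A$, $A^\top B$ and $\|B\|_F$ are given. The scale parameters are $\lambda^{\pm1}$, $\|A\|_2$ and $\|B\|_F$.*

*(a) A matrix of rank $\tilde O(r^2)$ satisfying (3) can be computed in $\tilde O(r^{\omega+3/2}N^\omega)$ operations.*

*(b) Given $k\ge1$ such that at most $k$ singular values of $A^\top B$ exceed $\lambda$, a matrix with $F(X)\le\min F+\epsilon$ can be computed in $\tilde O(k^{\omega+3/2}N^\omega)$ operations.*

The proof is in Appendix 6.6.

The number of singular values of $A^\top B$ above $\lambda$ is the dimension of the first active subspace that Hsieh & Olsen (2014) select from $X=0$. Part (b) shows that this dimension, which is visible before any optimization, controls the cost of the whole problem.

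The hypothesis of (b) holds in two natural cases.

- Some minimizer $X^*$ has rank at most $k$. Optimality then gives $\|A^\top B-A^\top AX^*\|_2\le\lambda$.
- $B=AX_0+E$ with $\operatorname{rank}X_0\le k$ and $\lambda\ge\|A^\top E\|_2$. This is the range of $\lambda$ used in statistical analyses (Negahban & Wainwright, 2011; Bunea et al., 2011).

In both cases $A^\top B$ is within spectral distance $\lambda$ of a matrix of rank at most $k$.

### 5.2. Other applications

Condition (11) holds with $\rho=1$ for the bilinear loss $\frac12\|A_1XA_2^\top-B\|_F^2$ with injective $A_1,A_2$. It holds with $Q=I$ for the multi-task loss $\frac12\sum_i\|A_iXe_i-b_i\|^2$ whenever $P^\top P/\rho\preceq A_i^\top A_i\preceq P^\top P$ for all $i$.

Since $\lambda$ enters only through its logarithm, the nuclear norm can also enforce a semidefinite constraint.

**Corollary 6.** *Let $m=n$, and let $f$ be the loss (2) with $A$ injective. Given $A^\top A$, $A^\top B$ and $\|B\|_F$, one can compute $X\succeq0$ with*

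$$f(X)\le\min\{f(X'):X'\succeq0,\ \operatorname{rank}X'\le r\}+\epsilon$$

*in $\tilde O(r^{\omega+3/2}n^\omega)$ operations. The scale parameters are $\|A\|_2$, $\|A^\dagger\|_2$ and $\|B\|_F$.*

The proof is in Appendix 6.7.

## 6. Appendix

### 6.1. Proof of Theorem 1

(a) Write each $W_j$ as a sum of matrices $ww^\top$ with $w=(p,q)$. Such a term contributes $p(\Pi q)^\top$ to $Y'\Pi$. Its norm is

$$\|p\|\|\Pi q\|\le\tfrac12\big(2^j\|p\|^2+2^{-j}\|\Pi q\|^2\big)=w^\top D_jw.$$

Summing over all terms gives the claim.

(b) We first show that, for $x,z\ge0$,

$$\min_{|j|\le J}\tfrac12\big(2^jx^2+2^{-j}z^2\big)\le\tfrac54xz+2^{-J}(x^2+z^2).\tag{12}$$

If $z>2^Jx$, take $j=J$ and use $2^Jx^2\le xz$. If $x>2^Jz$, take $j=-J$ and argue symmetrically. Otherwise either $x=z=0$, or some allowed $2^j$ is within a factor two of $z/x$. For that $j$ the left side is at most $\frac12(2+\frac12)xz$.

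Now factor $W=KK^\top$, where $K=\binom{K_1}{K_2}$ has $r$ columns. Multiplying $K$ on the right by an orthogonal matrix does not change $W$, so we may assume that $K_2^\top\Pi K_2$ is diagonal. Let $w_a=(p_a,q_a)$ be the columns of $K$. The vectors $\Pi q_a$ are orthogonal, hence

$$\|W_{12}\Pi\|_F^2=\sum_{a=1}^r\|p_a\|^2\|\Pi q_a\|^2.$$

Assign $w_aw_a^\top$ to the $W_j$ whose index attains the minimum in (12) for $x=\|p_a\|$ and $z=\|\Pi q_a\|$. Then

$$\pi\le\tfrac54\sum_a\|p_a\|\|\Pi q_a\|+2^{-J}\operatorname{tr}W,$$

and the Cauchy–Schwarz inequality finishes the proof. □

### 6.2. Proof of Lemma 2

Since $\Pi q=q$, we have

$$w^\top Gw\le-\tfrac\eta2w^\top D_jw\le-\tfrac\eta2\|p\|\|q\|.$$

If $p$ or $q$ were zero, then $w^\top Gw=w^\top Cw>0$, a contradiction. So $w$ can be scaled as stated.

Lemma 1 gives $R(pq^\top)\le w^\top Cw$. Expanding the loss and using the triangle inequality for $R$,

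$$\Phi\big(Y+\tfrac\eta2pq^\top\big)-\Phi(Y)\le\tfrac\eta2w^\top Gw+\tfrac{\eta^2}8\le-\tfrac{\eta^2}8.\qquad\square$$

### 6.3. Proof of Theorem 2

Inside the loop, $\epsilon<\gamma\le\gamma_0$. Hence $\eta^{\pm1}$, $\delta^{\pm1}$, $2^J$, $\|b\|$ and $\|G_j\|_F$ are all at most $\Lambda^{O(1)}$. In particular $J=O(\ell)$.

**The barrier.** Let $\psi(y)=-\sum_j\log\det S_j(y)$ and $\nu=2r(2J+1)$. For a direction $d$, the matrices

$$H_j=S_j^{-1/2}(\mathcal A^*d)S_j^{-1/2}$$

have rank at most $2r$. Therefore

$$|\langle\nabla\psi,d\rangle|=\Big|\sum_j\operatorname{tr}H_j\Big|\le\sqrt\nu\Big(\sum_j\|H_j\|_F^2\Big)^{1/2}=\sqrt\nu\,\langle d,\nabla^2\psi\,d\rangle^{1/2}.\tag{13}$$

**Short steps.** Let $u$ be a strictly convex quadratic and $\theta>0$. Suppose $\theta u+\psi$ has decrement at most $1/10$ at $y$. Put $\theta'=(1\pm a)\theta$, where $a=1/(20\sqrt\nu)$. Then

$$\nabla(\theta'u+\psi)=(1\pm a)\nabla(\theta u+\psi)\mp a\nabla\psi.$$

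The new Hessian dominates both $\nabla^2\psi$ and $1-a$ times the old Hessian. By (13), the new decrement is at most

$$\frac{1+a}{10\sqrt{1-a}}+a\sqrt\nu<\frac15.$$

One Newton step reduces it to at most $1/16$. So $\theta$ can be doubled or halved in $O(\sqrt\nu)$ steps.

**Initialization.** Put $\zeta=\eta2^{-J-3}$. By (7), $G_j\succeq\frac\eta2D_j\succeq2\zeta I$ on $\mathcal N$. Let

$$\Gamma=\max_j\|G_j\|_F,\qquad\sigma=\zeta+\Gamma+\Gamma^2/\zeta,\qquad y_0=(0,\sigma/\delta).$$

Then $S_j(y_0)=G_j+\sigma\bar V\bar V^\top$. In the decomposition $\operatorname{range}\bar V\oplus\mathcal N$, the diagonal blocks of $S_j(y_0)-\zeta I$ dominate $(\Gamma^2/\zeta)I$ and $\zeta I$. The off-diagonal block has norm at most $\Gamma$. Hence $S_j(y_0)\succeq\zeta I$, and both $\|y_0\|$ and $\|\nabla\psi(y_0)\|$ are at most $\Lambda^{O(1)}$.

Let $h_0(y)=\|y-y_0\|^2$. We proceed in three stages.

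1. Start at $y_0$ with $\theta=1+128\|\nabla\psi(y_0)\|^2$. The decrement of $\theta h_0+\psi$ is at most $\|\nabla\psi(y_0)\|/\sqrt{2\theta}\le1/16$. Decrease $\theta$ by short steps until $\sqrt{\theta/2}\,\|b+2y_0\|\le1/30$.
2. Replace $h_0$ by $h$. The Hessian is unchanged and dominates $2\theta I$, and the gradient changes by $\theta(b+2y_0)$. So the decrement is at most $1/16+1/30<1/10$.
3. Increase $\theta$ by short steps until $\theta\ge N(2J+1)/\eta^2$.

All values of $\theta$ lie between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$. The number of steps is therefore $O(\sqrt\nu\,\ell)=O(r^{1/2}\ell^{3/2})$.

**Recovering a tuple.** Expanding the square shows that, for every tuple and every $y$,

$$\mathcal M(\mathbf W)+h(y)=\sum_j\langle S_j(y),W_j\rangle+\tfrac14\|\mathcal A(W)-b-2y\|^2.\tag{14}$$

In particular, $\inf\mathcal M\ge-h(y)$ for every feasible $y$.

Let $d$ be the Newton direction of $\theta h+\psi$ at the final point $y$. Define $H_j$ as above, with $S_j=S_j(y)$. The bound on the decrement gives $\|H_j\|_F\le1/10$. So $y+d$ is feasible, and

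$$W_j=\theta^{-1}S_j^{-1/2}(I-H_j)S_j^{-1/2}\succ0.$$

The Newton equation is exactly $\mathcal A(W)=b+2(y+d)$. Applying (14) at $y+d$ gives

$$\mathcal M(\mathbf W)-\inf\mathcal M\le\theta^{-1}\sum_j\operatorname{tr}(I-H_j^2)\le\frac{N(2J+1)}\theta\le\eta^2.$$

**Reducing the rank.** Replace each $W_j$ by

$$W_j'=W_j\bar V(\bar V^\top W_j\bar V)^{-1}\bar V^\top W_j,$$

which is positive semidefinite of rank $r$. The difference $W_j-W_j'$ is positive semidefinite and annihilates $\bar V$, so its range lies in $\mathcal N$. The value $\mathcal A(W)$ depends only on $W\bar V$ and does not change. Since $G_j$ is positive on $\mathcal N$, we have $\langle G_j,W_j'\rangle\le\langle G_j,W_j\rangle$. Thus $\mathcal M$ does not increase.

**Cost of a step.** Inverting all the $S_j$ costs $O(\ell N^\omega)$. Let $\bar v_a$ be the columns of $\bar V$. The entry of $\nabla^2\psi$ for the coordinates $E_{ia}$ and $E_{i'a'}$ is

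$$\frac12\sum_j\Big[(S_j^{-1})_{ii'}\,(\bar v_a^\top S_j^{-1}\bar v_{a'})+(S_j^{-1}\bar v_{a'})_i\,(S_j^{-1}\bar v_a)_{i'}\Big].$$

The gradient and the row for $\tau$ come from the same products $S_j^{-1}\bar V$ and $\bar V^\top S_j^{-1}\bar V$. Assembly thus costs $O(\ell N^\omega+\ell m^2r^2)$, and solving the system costs $O((mr)^\omega)$. □

### 6.4. Proof of Theorem 3

Let $Z$ minimize $\Phi$ over matrices of rank at most $r$. It exists because $\Phi$ is coercive and this set is closed. Put $g=\Phi(Y)-\Phi(Z)$, which may be negative. We prove by induction that $g\le\gamma$.

Initially $g\le\Phi(0)\le\gamma_0$. Suppose $g\le\gamma$ at the start of an iteration, and let $g^+$ be its value afterwards. If (7) fails, Lemma 2 gives $g^+\le\gamma-\eta^2/8$, as required. Assume from now on that (7) holds. Since $\frac12\|Y-T\|_F^2\le\Phi(Z)+\gamma\le2\gamma_0$, Theorem 2 applies.

**A comparison tuple.** Let $\xi=\|Y-Z\|_F$. By (5),

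$$\|Y\Pi\|_F\le\xi+\eta,\qquad\|Z\Pi\|_F\le2\xi+\eta.\tag{15}$$

Lemma 1 gives $W^Z\succeq0$ of rank at most $r$ with $W^Z_{12}=Z$ and $\langle C,W^Z\rangle=R(Z)$. As $R(Z)\le\Phi(0)\le\gamma_0$, we have $\operatorname{tr}W^Z\le\beta$. Theorem 1(b) and $2^{-J}\beta\le\eta$ then give a tuple $\mathbf W^Z$ with sum $W^Z$ and

$$\pi^Z\le\tfrac54\sqrt r(2\xi+\eta)+\eta\le3\sqrt r(\xi+\eta).$$

Substituting in (9) and using $\delta\beta=\eta$,

$$\mathcal M(\mathbf W^Z)\le\langle Y-T,Z\rangle+R(Z)+3\sqrt r\,\eta(\xi+\eta)+\tfrac14\xi^2+\tfrac14\eta^2.\tag{16}$$

**The computed tuple.** Let $\mathbf W$ be the output of Theorem 2, with $Y'$ and $\pi$ as in (6). Put

$$\Delta=\langle Y-T,Y'-Y\rangle+R(Y')-R(Y).$$

We know that $\mathcal M(\mathbf W)\le\mathcal M(\mathbf W^Z)+\eta^2$, and Lemma 1 gives $R(Y')\le\langle C,W\rangle$. Expanding the loss at $Y$ also gives

$$\langle Y-T,Z-Y\rangle+R(Z)-R(Y)=-g-\tfrac12\xi^2.$$

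Combining these three facts with (9) and (16),

$$\begin{aligned}\Delta+\eta\pi+\tfrac14\|(Y'-Y)V\|_F^2&\le-g-\tfrac14\xi^2+3\sqrt r\,\eta\xi+\big(3\sqrt r+\tfrac54\big)\eta^2\\&\le-g-\tfrac18\xi^2+23r\eta^2.\end{aligned}\tag{17}$$

The second line uses $3\sqrt r\,\eta\xi\le\frac18\xi^2+18r\eta^2$.

**The step.** By Theorem 1(a) and (15), $\|(Y'-Y)\Pi\|_F\le\pi+\xi+\eta$. Hence

$$\tfrac12\|Y'-Y\|_F^2\le\tfrac12\|(Y'-Y)V\|_F^2+\pi^2+2\xi^2+2\eta^2.$$

We use in turn the convexity of $R$, the bounds $s\le1/16$ and $s\pi\le\eta/2$, and (17):

$$\begin{aligned}g^+&\le g+s\Delta+\tfrac{s^2}2\|Y'-Y\|_F^2\\&\le g+s\Big(\Delta+\tfrac14\|(Y'-Y)V\|_F^2+\tfrac12\eta\pi+\tfrac18\xi^2+\eta^2\Big)\\&\le(1-s)g+24sr\eta^2-\tfrac12s\eta\pi.\end{aligned}$$

Since $g\le\gamma$ and $24r\eta^2=\gamma/2$,

$$g^+\le\gamma-\tfrac12s\gamma-\tfrac12s\eta\pi.$$

If $s=1/16$, then $\frac12s\gamma=\frac32r\eta^2$. Otherwise $\frac12s\eta\pi=\frac14\eta^2$. In both cases $g^+\le\gamma-\eta^2/8$, which completes the induction.

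**Counting.** Each iteration multiplies $\gamma$ by $1-1/(384r)$. This gives the stated number of iterations, which is $O(r\ell)$, and $g\le\epsilon$ at the end. Each iteration raises the rank of $Y$ by at most $r(2J+1)=O(r\ell)$. Selecting $V$ and testing (7) cost $\tilde O(N^\omega)$, and Theorem 2 bounds the remaining work. □

### 6.5. Proof of Theorem 4

We use the outer loop of Allen-Zhu et al. (2017), with Algorithm 1 in place of their truncated SVD.

Let $\varphi(Y)=f(P^{-1}YQ^{-\top})$. By (11), $\varphi$ is $1$-smooth and $1/\rho$-strongly convex. Let $Z$ minimize $\varphi+R$ over matrices of rank at most $r$, and let $g(Y)$ be the excess of $\varphi+R$ at $Y$ over its value at $Z$. Since $R\ge0$, we have $0\le g(0)\le\rho\|\nabla\varphi(0)\|_F^2/2$.

Start from $Y=0$. At the current $Y$, define

$$q(Y')=\langle\nabla\varphi(Y),Y'-Y\rangle+\tfrac1{2\rho}\|Y'-Y\|_F^2+R(Y')-R(Y).$$

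Up to a constant, $\rho q$ is an instance of (4) with target $Y-\rho\nabla\varphi(Y)$ and regularizer $\rho R$. Theorem 3 gives $Y'$ with $q(Y')\le q(Z)+\epsilon/2$. Strong convexity gives $q(Z)\le-g(Y)$.

Set $Y^+=Y+(Y'-Y)/\rho$. By the smoothness of $\varphi$ and the convexity of $R$,

$$g(Y^+)\le g(Y)+\frac{q(Y')}\rho\le\Big(1-\frac1\rho\Big)g(Y)+\frac\epsilon{2\rho}.$$

After $t$ rounds, $g\le e^{-t/\rho}g(0)+\epsilon/2$. So $O(\rho\ell)$ rounds suffice.

Every iterate satisfies $\varphi(Y)\le\varphi(0)+\epsilon$. By strong convexity and smoothness, the iterates and their gradients have norm at most $\Lambda^{O(1)}$. Each call to Algorithm 1 therefore costs $\tilde O(r^{\omega+3/2}N^\omega)$. □

### 6.6. Proof of Theorem 5

(a) Put $\alpha=\lambda^2\epsilon/(1+\|B\|_F)^4$ and $F_\alpha(X)=F(X)+\frac\alpha2\|X\|_F^2$. If $F(X)\le F(0)$, then $\|X\|_F\le\|B\|_F^2/(2\lambda)$, and so $F_\alpha(X)\le F(X)+\epsilon/8$. Thus passing to $F_\alpha\ge F$ raises the optimal value by at most $\epsilon/8$, with or without a rank constraint.

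Factor $H:=A^\top A+\alpha I=P^\top P$, and take $Q=I$ and $T=P^{-\top}A^\top B$. Then $F_\alpha(X)$ and $\Phi(PX)$ differ by a constant, and the scale parameters of (4) are at most $\Lambda^{O(1)}$. Theorem 3 with accuracy $\epsilon/2$ proves (a).

(b) It suffices to show that some matrix of rank $O(k\ell^2)$ is within $\epsilon/4$ of $\min F_\alpha$. Running the method of (a) at that rank, capped at $\min(m,n)$, then gives a total error of at most $\epsilon/2+\epsilon/4+\epsilon/8$. We use the standard rational function argument for eigenvalue decay in Lyapunov equations (Penzl, 2000; Beckermann & Townsend, 2017).

Let $X_\alpha=U\Sigma V^\top$ be a reduced SVD of the minimizer of $F_\alpha$, which we may assume is nonzero. Put $M=U^\top HU$, whose spectrum lies in $[\alpha,\|H\|_2]$. Multiplying the optimality condition by $U^\top$ and $V$ gives

$$M\Sigma+\lambda I=U^\top A^\top BV.$$

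By hypothesis, $A^\top B=L_1L_2^\top+E$, where $\|E\|_2\le\lambda$ and each $L_i$ has $k$ columns with $\|L_i\|_2^2\le\|A^\top B\|_2$. Put $K=(U^\top L_1+V^\top L_2)/\sqrt2$. Adding the last display to its transpose gives

$$M\Sigma+\Sigma M\preceq U^\top L_1L_2^\top V+V^\top L_2L_1^\top U\preceq KK^\top.$$

The inverse of the map $S\mapsto MS+SM$ is $S\mapsto\int_0^\infty e^{-xM}Se^{-xM}dx$, which preserves the semidefinite order. Hence $\Sigma\preceq\Theta$, where

$$M\Theta+\Theta M=KK^\top,\qquad\|\Theta\|_2\le\|A^\top B\|_2/\alpha.$$

For $p>0$, let $c_p=(M-pI)(M+pI)^{-1}$. Then

$$\Theta-c_p\Theta c_p=2p\,(M+pI)^{-1}KK^\top(M+pI)^{-1}$$

has rank at most $k$. By telescoping, $\Theta-c\Theta c$ has rank at most $dk$ whenever $c$ is a product of $d$ such factors.

Use each shift $p=2^i\alpha$, for $0\le i\le\lceil\log_2(\|H\|_2/\alpha)\rceil$, exactly $t$ times. Then $d=O(t\ell)$. At an eigenvalue of $M$, every factor has modulus at most one, and some shift gives modulus at most $1/3$. So $\|c\|_2\le3^{-t}$, and

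$$\sigma_{dk+1}(X_\alpha)\le9^{-t}\|A^\top B\|_2/\alpha.$$

Truncate the SVD of $X_\alpha$ at rank $dk$. This does not increase the nuclear norm, and it moves $X_\alpha$ by a distance $e\le\sqrt N\,9^{-t}\|A^\top B\|_2/\alpha$. The gradient of the smooth part at $X_\alpha$ has spectral norm at most $\lambda$. So $F_\alpha$ increases by at most $\lambda\sqrt Ne+\|H\|_2e^2/2$, which is below $\epsilon/4$ for some $t=O(\ell)$. □

### 6.7. Proof of Corollary 6

The loss $f(X)-\lambda\operatorname{tr}X$ satisfies (11) with $\rho=1$, $P^\top P=A^\top A$ and $Q=I$. Its regularized objective is $f(X)+\lambda(\|X\|_*-\operatorname{tr}X)$. The second term is nonnegative and vanishes on positive semidefinite matrices.

Let $v$ be the minimum in the statement. Theorem 4 gives $X$ with

$$f(X)+\lambda(\|X\|_*-\operatorname{tr}X)\le v+\epsilon/2\le f(0)+1.$$

Since $A$ is injective, $\|X\|_F\le\Lambda^{O(1)}$, independently of $\lambda$. Write $X=OS$ with $O$ orthogonal and $S\succeq0$. Then

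$$\|X-S\|_F^2\le\|X\|_2\|(O-I)S^{1/2}\|_F^2=2\|X\|_2(\|X\|_*-\operatorname{tr}X)\le\Lambda^{O(1)}/\lambda.$$

The function $f$ is $\Lambda^{O(1)}$-Lipschitz within unit distance of $X$. Take $\lambda$ to be a sufficiently large fixed power of $\Lambda$. The projection of $X$ onto the semidefinite cone then has loss at most $v+3\epsilon/4$.

Finally, diagonalize $(X+X^\top)/2$ with an error that is a sufficiently small fixed power of $1/\Lambda$, and set the negative eigenvalues to zero. Projection is nonexpansive, so the resulting positive semidefinite matrix has loss at most $v+\epsilon$. □
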